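# The Boundary Between Privacy and Utility for Queries Closed Under Exclusive Or

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator publishes one private view of a relation with at most $n$ tuples from a domain of size $m$. A user later picks a counting query from a class $\mathcal Q$ and estimates it from the view by any rule. Rastogi, Suciu and Hong studied this problem when $\mathcal Q$ contains all subsets of the domain. We ask which classes can be published.

Let $K\ge2$ bound the factor by which one tuple can change the probability of a view. Our main result is a structure theorem. Suppose that every exclusive or of polylogarithmically many queries from $\mathcal Q$ can be estimated within a small constant fraction of $n$. Then under every distribution, up to a small error, the domain splits in two. On one part the queries depend only on a random generalization into $O(n^2K)$ groups. On the other there are only $2^{O(n\log nK)}$ different queries. Conversely, such a split yields a private algorithm for $\mathcal Q$ on slightly larger databases whose tuple probabilities are bounded relative to that distribution.

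For classes closed under exclusive or and complement, no assumption on the data is needed. The database size required for small constant relative error is, within factors of $\log m$, the largest $k$ such that the class shatters $kK$ sets of size $k$, with all their tuples pairwise distinguishable. We also bound the error of conjunctive queries at every accuracy. Finally, we show that weighted synthetic data can need almost quadratically more tuples than a view with a general estimator.

## 1 Introduction

A published view must be fixed before its users choose their questions. Rastogi, Suciu and Hong [15] therefore required that each counting query, taken separately, can be estimated from the view. Extending a theorem of Dwork, McSherry, Nissim and Smith [4], they showed that privacy rules this out when the database is too small for its domain. For large enough databases they gave an algorithm based on random insertions and deletions.

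Their hard queries are random subsets of the domain, which no user would write down. A curator needs to know the boundary for the query language actually in use, and whether some undiscovered method could move it. We answer both questions, at constant relative error, for classes closed under exclusive or (XOR). For languages closed only under short XORs we answer them on data with bounded tuple probabilities, up to polylogarithmic factors in query length and database size.

### 1.1 Background

Consider a table of hospital visits with attributes `zip`, `birth date` and `diagnosis`. Two methods of publishing it are familiar.

The first is to **generalize**: replace each tuple by a group, such as (county, decade, disease family), and publish noisy group counts. At a fixed privacy level, $G$ groups give error about $\sqrt G$ on each union of groups. So about $n^2$ groups are affordable, and they support about $2^{n^2}$ queries.

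The second is to **learn**: privately select a small table that fits the answers to all queries. Blum, Ligett and Roth [2] showed that this supports about $2^{n/\log m}$ queries, however finely they cut the domain.

When $\log|\mathcal Q|$ is small, accuracy for each query differs little from simultaneous accuracy for all of them, and nearly optimal algorithms are known [9, 12]. We are concerned with $\log|\mathcal Q|\gg n$, where the two notions can differ quadratically in the database size they require.

Existing general results do not cover this case. Nikolov [11] treats error averaged over the queries, which is a weaker requirement: for all subsets, guessing $|I|/2$ has average error $O(\sqrt n)$. Edmonds, Nikolov and Ullman [5] characterize per-query error when $n$ is large relative to the workload. Wang, Ying and Zhang [18] study per-query error for the class of all statistical queries.

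### 1.2 Our Contributions

We show that, once short XORs of queries must be answered, combining these two methods is essentially all that can be done. Unless stated otherwise, our lower bounds allow arbitrary views and estimators. They hold for every $K\ge2$. This includes the polynomially large values that arise from the bounded adversaries of [15].

1. **Structure (Theorems 3.1 and 4.2).** Let $\mathcal Q$ be any class. If XORs of $O(\log^3 nK)$ of its queries can be published with small constant relative error, then every distribution on the domain splits into a part to generalize and a part to learn. Conversely, a split gives an algorithm for $\mathcal Q$ on data with bounded tuple probabilities, with logarithmic overhead in $n$.

2. **A combinatorial boundary (Theorem 4.3).** For classes closed under XOR and complement, a rectangular variant of the VC dimension determines the database size needed for small constant relative error. This holds on worst-case instances and within factors of $\log m$.

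3. **Conjunctive queries (Theorem 5.1).** Consider conjunctions of arbitrary predicates on $a$ attributes, the largest having $s$ values. Their root-mean-square error is $\Omega(2^{-a}\min\{n,\sqrt{ns},\sqrt{m/K}\})$.

4. **Estimators matter (Theorem 5.2).** For some counting queries, with $K=2$ and constant relative error, a synthetic table with arbitrary real weights needs almost quadratically more tuples than a general view. The known gap of Ullman and Vadhan [17] is computational, while this one is unconditional.

The obstacle in a lower bound is that a database biased towards a query reveals something about that query. The algorithm may then concentrate its accuracy where it is needed. We build a database that agrees with a hidden query on a constant fraction of its draws, while the query's values on almost all pairs of remaining candidate tuples stay uncorrelated.

The construction borrows three ideas: conditioning on a suitable number of samples [14], growing balls until their mass stops doubling [10], and amplifying unpredictability by XOR.

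**Overview.** Sec. 2 gives the definitions. Sec. 3 proves the structure theorem, and Sec. 4 gives the algorithm and the combinatorial boundary. Sec. 5 treats conjunctive queries and the separation.

## 2 Notations and Definitions

The domain $D$ has size $m\ge2$. Instances $I$ and queries $Q$ are subsets of $D$, and $Q(I)=|Q\cap I|$.

We identify $Q$ with the sign function $q=1-2\cdot\mathbf 1_Q$, so that XOR becomes multiplication, and write $q(I)=\sum_{t\in I}q(t)$. The class $\mathcal Q^{\oplus L}$ consists of all XORs of at most $L$ queries of $\mathcal Q$, and their complements. For a distribution $\mu$ on $D$, inner products and norms are those of $L^2(\mu)$.

An algorithm maps $I$ to a random view $V$ in a countable set. We place no limits on running time.

### 2.1 Privacy

**Definition 2.1.** *Let $K\ge2$. An algorithm is $K$-private if for all $I$, $t$ and $V$,*
$$K^{-1}\Pr[V\mid I]\le\Pr[V\mid I\cup\{t\}]\le K\Pr[V\mid I].$$

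This is differential privacy [4] with $e^\epsilon=K$. Except for Theorem 5.2, our lower bounds use only the right-hand inequality.

The $(d,\gamma)$-privacy of [15] concerns tuple-independent adversaries whose priors are at most $d$ or equal to $1$. For each tuple with prior at most $d$, it requires a posterior of at most $\gamma$ and at least $d/\gamma$ times the prior.

By Bayes' rule, $(\gamma/d)$-privacy implies $(d,\gamma)$-privacy. Conversely, consider the adversary with prior $1$ on $I$, $d$ on $t$, and $0$ elsewhere. It shows that $(d,\gamma)$-privacy implies the right-hand inequality with $K=\frac{\gamma(1-d)}{d(1-\gamma)}$. For fixed $\gamma<1$ and $d\le\gamma/2$, one can therefore read $K$ as $\Theta(1/d)$.

### 2.2 Utility

An estimator is any function $EST(Q,V)$.

**Definition 2.2.** *The error for $\mathcal Q$ on a random instance $I$ is*
$$\max_{Q\in\mathcal Q}\Big(\mathbf E\,[(EST(Q,V)-Q(I))^2]\Big)^{1/2}.$$
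*The worst-case error is its maximum over fixed instances with $|I|\le n$.*

**Definition 2.3.** *For a distribution $\nu$ on $D$, a $(\nu,b)$-source of size $n$ is a random instance with $|I|\le n$ and $\Pr[t\in I]\le bn\,\nu(t)$ for all $t$.*

Sources may have arbitrary correlations. For uniform $\nu$ they are $d$-bounded in the sense of [15], with $d=bn/m$. The error on a source never exceeds the worst-case error.

Utility in [15] is stated with tail probabilities. At constant relative error this makes no difference. After clipping to $[0,n]$, an estimate that is within $\alpha n$ with probability $1-\alpha^2$ has error at most $\sqrt2\,\alpha n$.

### 2.3 Splits

**Definition 2.4.** *A $(G,H,\eta)$-split of $\mathcal Q$ under $\nu$ is a partition $D=D_1\cup D_2$ together with:*

- *a random map $\pi:D_1\to D_1$ taking at most $G$ values, such that $\mathbf E_\pi\,\nu\{t\in D_1:q(\pi(t))\ne q(t)\}\le\eta$ for every $q\in\mathcal Q$;*
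- *a family $\mathcal N$ of at most $2^H$ subsets of $D_2$, such that every $Q\in\mathcal Q$ has some $\tilde Q\in\mathcal N$ with $\nu((Q\cap D_2)\triangle\tilde Q)\le\eta$.*

*The split is exact if these sets of disagreement are always empty.*

## 3 Impossibility Results

Fix $0<\beta\le1/4$, and set
$$M=\frac{8n^2K}{\beta},\qquad J=\left\lceil\frac{8(1+\log_2M)}{\beta}\right\rceil,\qquad N=(J+1)n,$$
$$k=\left\lceil\frac{4\ln(20n)}\beta\right\rceil,\qquad \ell=\left\lceil\frac3\beta\right\rceil,\qquad R=\lceil8J\ln M\rceil,\qquad L=R(k+\ell).$$
Thus $N=O(\beta^{-1}n\log M)$ and $L=O(\beta^{-2}\log^3M)$. Neither depends on $m$ or on $|\mathcal Q|$.

**Theorem 3.1 (Structure).** *Let $\mathcal Q$ be any class and $\nu$ any distribution. Suppose that a $K$-private algorithm has error less than $\beta n/160$ for $\mathcal Q^{\oplus L}$ on every $(\nu,1/\beta)$-source of size $n$. Then $\mathcal Q$ has a $(G,H,2\beta)$-split under $\nu$ with*
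$$G\le\frac{16n^2K}{\beta^2},\qquad H\le\frac{N+1}\beta=O\!\left(\frac{n\log M}{\beta^2}\right).$$

In particular, a bound on the worst-case error gives a split under every $\nu$.

### 3.1 Hiding a Bias

A *biased process* over $\mu$ starts with a random sign function $q$ and possibly other random choices. In step $i=1,\dots,n$ it draws $t_i\sim\mu$ independently of everything before. It then draws a sign $\xi_i$ whose conditional mean, given $t_i$ and everything before, is $f_i(t_i)$. The function $f_i$ is determined before $t_i$ is drawn. The instance consists of the tuples $t_i$ with $\xi_i=1$.

Let $\mathcal F_i$ be part of the information available before step $i$, including all $(t_j,\xi_j)$ with $j<i$. Define
$$\Lambda_i=\max_{\|g\|=1}\mathbf E\big[\langle f_i,g\rangle^2\mid\mathcal F_i\big].$$
If $\Lambda_i$ is small, the data seen so far do not tell the algorithm where to look for the next bias.

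**Lemma 3.2.** *Suppose that $|f_i|\le\theta$ and $\mathbf E\Lambda_i\le\Lambda$ for all $i$. Suppose that a $K$-private algorithm estimates $q(I)$, for each possible $q$, with error at most $\sigma$ on every $(\mu,1)$-source of size $n$. Then*
$$\sum_{i=1}^n\mathbf E\langle f_i,q\rangle\le\theta n^2\max_t\mu(t)+\sigma\big(4+n\sqrt{\Lambda K}\big).$$

The proof is a hybrid argument with a second-moment bound, in the spirit of [4, 15]. It appears in Appendix A.

### 3.2 The Strong Impossibility Result

For a distribution $\Pi$ on $\mathcal Q$, let $d_\Pi(t,t')=\Pr_{q\sim\Pi}[q(t)\ne q(t')]$. The first hypothesis below obstructs generalization, and the second obstructs learning.

**Theorem 3.3.** *Let $\mu$ be a distribution on $D$ with the following properties.*

1. *For some $\Pi$, every $t$ in the support of $\mu$ has $\mu\{t':d_\Pi(t,t')\le\beta\}\le1/M$.*
2. *There is $\mathcal P\subseteq\mathcal Q$ with $|\mathcal P|\ge2^{N+1}$, any two of whose members disagree on $\mu$-mass more than $\beta$.*

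*Then every $K$-private algorithm has error at least $\beta n/160$ for $\mathcal Q^{\oplus L}$ on some $(\mu,1)$-source of size $n$.*

**Proof:** We work on the support of $\mu$. For a random sign $x$ and side information $Y$, let $e(x\mid Y)$ be the least error probability of predicting $x$ from $Y$. Then
$$\mathbf E\,\big|\mathbf E[x\mid Y]\big|=1-2e(x\mid Y),\qquad e(xx'\mid Y)\le e(x\mid Y)+e(x'\mid Y).\tag{1}$$
The inequality follows by multiplying the two predictors.

*Step 1: two random queries.* Let $z$ be a product of $\ell$ independent factors. Each factor is drawn from $\Pi$ with probability $1/2$ and is otherwise the constant $1$. Then
$$0\le\mathbf E\,z(t)z(t')=(1-d_\Pi(t,t'))^\ell\le e^{-3}<0.05\quad\text{if }d_\Pi(t,t')>\beta.\tag{2}$$

Let $u_0$ be uniform on $\mathcal P$. For a set $T$ of at most $N$ tuples, call $t$ *fresh for $T$* if $e(u_0(t)\mid u_0|_T)\ge\beta/8$.

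We use the packing argument of [1]. The best predictor of $u_0$ from $u_0|_T$ is one of at most $2^N$ functions. Each is within distance $\beta/2$ of at most one member of $\mathcal P$. Its expected error on $t\sim\mu$ is therefore at least $\beta/4$. Since $e\le1/2$ always,
$$\mu\{t:t\text{ is fresh for }T\}\ge\beta/4.\tag{3}$$

Let $u$ be a product of $k$ independent copies of $u_0$, independent of $z$. Condition on the values of all copies on $T$, and apply (1) and Jensen's inequality. For $t$ fresh for $T$ this gives
$$\mathbf E\,\big|\mathbf E[u(t)\mid u|_T]\big|\le(1-\beta/4)^k\le\frac1{20n}.\tag{4}$$
Put $w=uz$.

*Step 2: a time at which neighborhoods stop growing.* Define
$$d_T(t,t')=e\big(u(t)u(t')\mid u|_T\big).$$
By (1) this is a pseudometric. It can only decrease as $T$ grows.

Let $r=1/(8J)$. Draw $N$ tuples independently from $\mu$, and let $T_j$ be the set of the first $jn$. The quantity
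$$b_j(t)=\mu\{t':d_{T_j}(t,t')\le jr\}$$
is nondecreasing in $j$.

Call $t$ *bad at $j$* if $b_{j+1}(t)>1/M$ and $b_{j+1}(t)\ge2b_j(t)$. After its first bad time this mass exceeds $1/M$, and every later bad time doubles it. Each $t$ is thus bad at most $1+\log_2M$ times. So we can fix $j\in\{1,\dots,J\}$ for which the expected mass of bad tuples is at most $\beta/8$.

Write $Z=T_j$, and let $t_1,\dots,t_n$ be the next $n$ draws. For $Z\subseteq T\subseteq T_{j+1}$, set
$$B(t)=\{t':d_Z(t,t')\le jr\},\qquad B_T^+(t)=\{t':d_T(t,t')\le(j+1)r\}.$$
Call $t$ *stable for $T$* if $\mu(B_T^+(t))\le1/M$ or $\mu(B_T^+(t))<2\mu(B(t))$. A tuple that is not bad at $j$ is stable for every such $T$.

Let $U_i$ be the set of tuples that are both fresh and stable for $Z\cup\{t_1,\dots,t_{i-1}\}$. It depends only on the earlier draws, not on the realized values of $u$ or $z$. By (3),
$$\mathbf E\,\mu(U_i)\ge\beta/8.\tag{5}$$

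*Step 3: most pairs remain unpredictable.* Fix $i$ and all draws before $t_i$. Write
$$T=Z\cup\{t_1,\dots,t_{i-1}\},\qquad F=\{t_h:h<i,\ t_h\in U_h\},\qquad Y=(u|_Z,\ w|_F).$$
Call a pair $(t,t')$ *exceptional* if either

- $d_\Pi(t,t')\le\beta$; or
- $d_T(t,t')\le r$, and the $d_T$-balls of radius $r$ around $t$ and $t'$ both have mass at most $1/M$.

This relation is symmetric, and the exceptional partners of any tuple have mass at most $2/M$. We claim that every other pair $t,t'\in U_i$ satisfies
$$e\big(w(t)w(t')\mid Y\big)\ge r.\tag{6}$$

Suppose first that $d_T(t,t')>r$. The variable $Y$ is a function of $(u|_T,z)$, and $z$ is independent of $u$. Even given $(u|_T,z)$, predicting $w(t)w(t')$ has error $d_T(t,t')$. So (6) holds.

Now suppose that $d_T(t,t')\le r$. Since $2r\le(j+1)r$, each of $B_T^+(t)$ and $B_T^+(t')$ contains both $d_T$-balls of radius $r$. The pair is not exceptional, so both sets have mass greater than $1/M$. Stability then gives
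$$\mu(B_T^+(t))<2\mu(B(t)),\qquad\mu(B_T^+(t'))<2\mu(B(t')).$$
Both sets also contain $B(t)\cup B(t')$. Therefore
$$\mu(B(t)\cup B(t'))<2\min\{\mu(B(t)),\mu(B(t'))\}.$$
So $B(t)$ and $B(t')$ intersect, and $d_Z(t,t')\le2jr\le1/4$. In other words, $u(t)u(t')$ was already predictable from $u|_Z$.

On the other hand, $Y$ says almost nothing about $z$. Each tuple of $F$ was fresh when drawn. Replace the values of $u$ on $F$ by fair signs, one at a time from last to first. By (4), this changes the law of $(u|_Z,u|_F)$ by at most $1/40$ in total variation. After the replacement, $Y$ is independent of $z$. Since $d_\Pi(t,t')>\beta$, (2) gives
$$e\big(z(t)z(t')\mid Y\big)\ge0.475-0.025=0.45.$$
By (1), $e(w(t)w(t')\mid Y)\ge0.45-0.25\ge r$. This proves (6).

*Step 4: the process.* Take $R$ independent copies $(u^l,z^l)$ of $(u,z)$, independent of the tuple draws. Let $w^l=u^lz^l$ and $q=\prod_lw^l$. Then $q\in\mathcal Q^{\oplus L}$.

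Set $\xi_i=q(t_i)$ if $t_i\in U_i$, and let $\xi_i$ be a fair sign otherwise. This is a biased process with $f_i=q\mathbf 1_{U_i}$.

Let $\mathcal F_i$ consist of the earlier tuple draws, the fair signs used so far, and the variables $Y^1,\dots,Y^R$ from Step 3. It determines $\xi_1,\dots,\xi_{i-1}$. The copies remain independent given $\mathcal F_i$. Hence $\Lambda_i$ is the operator norm, on $L^2(\mu)$ restricted to $U_i$, of the kernel
$$C(t,t')=\prod_{l=1}^R\mathbf E\big[w^l(t)w^l(t')\mid Y^l\big].$$

The part of $C$ on exceptional pairs is symmetric, and its rows have absolute mass at most $2/M$. By the Schur test its norm is at most $2/M$.

On every other pair, (1) and (6) give $\mathbf E\,C(t,t')^2\le(1-2r)^R\le M^{-2}$. That part has expected Hilbert–Schmidt norm at most $1/M$. Hence $\mathbf E\Lambda_i\le3/M$.

If a query and its complement have error at most $\sigma$, their sign function has error at most $2\sigma$. Hypothesis 1 gives $\max_t\mu(t)\le1/M$. Lemma 3.2 and (5) now yield
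$$\frac{\beta n}8\le\frac{n^2}M+2\sigma\Big(4+n\sqrt{3K/M}\Big)\le\frac{\beta n}{16}+10\sigma.$$
So $\sigma\ge\beta n/160$. ∎

### 3.3 From Impossibility to Structure

**Proof of Theorem 3.1:** Start with $D_1=D$. As long as some $S\subseteq D_1$ has $\nu(S)\ge\beta$ and $\nu(\cdot\mid S)$ fails hypothesis 2 of Theorem 3.3, move $S$ to $D_2$. There are at most $1/\beta$ moves.

On each moved set, take a maximal family of queries at pairwise distance more than $\beta$ under $\nu(\cdot\mid S)$. It has fewer than $2^{N+1}$ members and approximates every query within $\beta$. Combining one member from each moved set gives the family $\mathcal N$.

Next fix a distribution $\Pi$ on $\mathcal Q$, and start with $S=D_1$. As long as some $t\in S$ satisfies
$$\nu\{t'\in S:d_\Pi(t,t')\le\beta\}>\beta/M,$$
map all those $t'$ to $t$ and remove them from $S$. This happens at most $M/\beta$ times.

At the end $\nu(S)<\beta$. Otherwise $\mu=\nu(\cdot\mid S)$ would satisfy both hypotheses of Theorem 3.3. Every $(\mu,1)$-source is then a $(\nu,1/\beta)$-source, so this would contradict the assumed error.

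Map the remaining tuples to one further tuple. The resulting map $\pi$ has at most $2M/\beta$ values, and
$$\mathbf E_{q\sim\Pi}\,\nu\{t\in D_1:q(\pi(t))\ne q(t)\}\le2\beta.$$
Such a map exists for every $\Pi$, and there are finitely many maps and queries. The minimax theorem gives a random map that achieves this bound for every $q$. ∎

## 4 Algorithm

Given a $(G,H,\eta)$-split and the size bound $n$, the *split algorithm* does the following.

- **Generalize.** Draw $\pi$ and publish it. For each value $c$ of $\pi$, publish $|I\cap\pi^{-1}(c)|+x_c$. The $x_c$ are independent integers with $\Pr[x_c=x]\propto K^{-|x|}$.
- **Learn.** Let $p=\lceil(n\sqrt{H+1}/\log_2m)^{2/3}\rceil$. Publish a list $y\in(D_2\cup\{\bot\})^p$, chosen with probability proportional to $2^{-\mathrm{loss}(y)/2}$, where
$$\mathrm{loss}(y)=\max_{\tilde Q\in\mathcal N}\Big|\tilde Q(I)-\frac np\tilde Q(y)\Big|.$$

Here $\tilde Q(y)$ counts the entries of $y$ that lie in $\tilde Q$. To estimate $Q$, add the noisy counts of the values $c\in Q$ to $\frac np\tilde Q(y)$.

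The first step is the geometric mechanism [7], which plays the role of the insertions and deletions of [15]. The second is the algorithm of [2] applied to a net of the queries. Haghtalab, Roughgarden and Shetty [8] use such nets for data of bounded density. The new point is that this combination is nearly optimal.

### 4.1 Privacy Analysis

**Theorem 4.1.** *The split algorithm is $K$-private.*

**Proof:** A tuple of $D_1$ changes one count by one, which changes probabilities by a factor of at most $K$. A tuple of $D_2$ changes each loss by at most one. It therefore changes each weight, and the sum of the weights, by a factor of at most $\sqrt2$. No tuple affects both steps. ∎

### 4.2 Utility Analysis

**Theorem 4.2.** *On every $(\nu,b)$-source of size $n$, the split algorithm has error at most*
$$n\sqrt{2b\eta}+\sqrt{8G/K}+O\big((n^2(H+1)\log m)^{1/3}\big).$$
*For an exact split, the worst-case error is at most the sum of the last two terms.*

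**Proof:** Fix $Q$. Let $X$ count the tuples of $I$ on which $\pi$ or $\tilde Q$ misrepresents $Q$. Then $X\le n$ and $\mathbf EX\le2b\eta n$, so $\mathbf EX^2\le2b\eta n^2$. For an exact split, $X=0$.

Each $x_c$ has mean zero and variance $2K/(K-1)^2\le8/K$. This gives the second term.

Pad $I\cap D_2$ with copies of $\bot$ to size $n$, and sample $p$ entries. By Hoeffding's inequality and a union bound, some $y$ has loss at most $n\sqrt{(H+1)/p}$. The chosen list exceeds this by more than $2p\log_2(m+1)+2x$ with probability at most $2^{-x}$. Its loss is also at most $n$. Substituting $p$ gives the third term. ∎

Apply this to the split of Theorem 3.1. For a sufficiently large constant $C$ and every
$$n'\ge C\beta^{-7/2}\,n\log M\log m,$$
the split algorithm answers $\mathcal Q$ with error $O(\sqrt{b\beta}\,n')$ on all $(\nu,b)$-sources of size $n'$, for every $b\ge1$. Thus, on bounded sources, whatever publishes the short XORs of a class can be replaced, for the class itself, by generalizing and learning.

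### 4.3 Classes Closed Under XOR

Suppose now that $\mathcal Q$ is nonempty and closed under XOR and complement. Two tuples are *distinguishable* if some query separates them. A set is *shattered* if the queries cut out all its subsets.

Let $\kappa=\kappa_K(\mathcal Q)$ be the largest $k\ge0$ for which there are $\lceil kK\rceil$ shattered sets of size $k$, with all $k\lceil kK\rceil$ tuples pairwise distinguishable.

**Theorem 4.3.** *There are absolute constants $c,C>0$ such that, for every class closed under XOR and complement and every $K\ge2$:*

1. *If $1\le n\le c\kappa/\log m$, every $K$-private algorithm has worst-case error at least $n/640$.*
2. *If $0<\alpha<1$ and $n\ge C(\kappa+1)\log m/\alpha^3$, some $K$-private algorithm has worst-case error at most $\alpha n$.*

**Proof:** The class is a vector space over $\mathbb F_2$. Each tuple defines a linear functional on it, and a set is shattered exactly when its functionals are linearly independent.

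(1) Take $\beta=1/4$. Let $\mu$ be uniform on the union of the sets defining $\kappa$, and let $\Pi$ be uniform on $\mathcal Q$. Distinguishable tuples have $d_\Pi=1/2$. Hypothesis 1 of Theorem 3.3 holds because $\kappa^2K\ge32n^2K=M$ when $c$ is small. In particular $M\le m$.

For $Q\sim\Pi$, the mass $\mu(Q)$ is an average of variables each distributed as $\mathrm{Bin}(\kappa,1/2)/\kappa$. By convexity, its moment generating function is at most that of one such variable. Hence $\Pr[\mu(Q)\le1/4]\le e^{-\kappa/8}$.

By closure under XOR, every ball of radius $1/4$ contains at most this fraction of $\mathcal Q$. A maximal packing therefore has at least $e^{\kappa/8}$ members. Since $N=O(n\log m)$, hypothesis 2 holds when $c$ is small. Finally, $\mathcal Q^{\oplus L}=\mathcal Q$.

(2) Keep one representative of each class of indistinguishable tuples. Greedily remove shattered sets of $\kappa+1$ representatives. By the definition of $\kappa$, at most $(\kappa+1)K$ sets are removed.

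Let $D_1$ be the union of the removed classes, and let $\pi$ map each of its tuples to its representative. The remaining functionals have rank at most $\kappa$, so the queries have at most $2^\kappa$ restrictions to $D_2$. This is an exact split with $G\le(\kappa+1)^2K$ and $H=\kappa$. Apply Theorem 4.2. ∎

**Example 4.4.** Let $D$ be a vector space over $\mathbb F_2$, and let $\mathcal Q$ consist of the polynomials up to a given positive degree. Let $\rho$ be the dimension of $\mathcal Q$, which is also its VC dimension.

Take a shattered set of size $\rho$ and translate it at random. This shows that every half of $D$ has rank at least $\rho/2$. Greedy removal then gives
$$\kappa+1=\Theta\big(1+\min\{\rho,\sqrt{m/K}\}\big).$$
So the boundary follows the VC dimension until it reaches $\sqrt{m/K}$. Up to logarithmic factors, raising the degree further costs nothing.

## 5 Conjunctive Queries

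The queries used in practice in [15] are conjunctions of predicates on attributes. With few attributes, their XOR structure yields a bound at every accuracy. With many attributes, they show why lower bounds must allow general estimators.

### 5.1 Every Accuracy

Let $D=A_1\times\dots\times A_a$, with $m\ge4$ and $s=|A_1|=\max_j|A_j|$. A *box* is a product of arbitrary subsets of the $A_j$.

**Theorem 5.1.** *Every $K$-private algorithm for boxes has worst-case error at least*
$$\frac{2^{-a}}{72}\min\{n,\ \sqrt{ns},\ \sqrt{m/K}\}.$$

**Proof:** Write tuples as $(x,y)$ with $x\in A_1$. Choose an independent uniformly random sign function on each attribute. Let $u$ be the one on $A_1$, let $z$ be the product of the others, and put $q(x,y)=u(x)z(y)$. This is a signed sum of $2^a$ boxes, so error $\sigma$ for boxes gives error $2^a\sigma$ for $q$.

Assume first that $n\le m/4$. Let $\mu$ be uniform, and set $\theta=\min\{1,\sqrt{s/n},\sqrt{m/K}/n\}$. Let $\mathcal F_i$ consist of the earlier pairs $(t_j,\xi_j)$. Define
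$$\bar u_i(x)=\mathbf E[u(x)\mid z,\mathcal F_i],\qquad f_i(x,y)=\frac\theta2\big(u(x)-\bar u_i(x)\big)z(y).$$
Given $z$, $\mathcal F_i$ and $t_i$, the sign $\xi_i$ is fair. Hence $\mathcal F_i$ is independent of $z$.

Given $z$ and $\mathcal F_i$, the values $u(x)$ remain independent. By Bayes' rule, observing $t_i=(x,y)$ and $\xi_i$ changes only $\bar u_i(x)$, and changes it by $\frac\theta2\xi_iz(y)(1-\bar u_i(x)^2)$. These are martingale increments, so
$$\mathbf E\,\bar u_i(x)^2\le\frac{\theta^2n}{4s}\le\frac14,\qquad\mathbf E\langle f_i,q\rangle\ge\frac{3\theta}8.$$

Distinct values of $z$ are orthogonal. Averaging first over $u$ and then over $z$ gives, for any $g$,
$$\mathbf E\big[\langle f_i,g\rangle^2\mid\mathcal F_i\big]\le\frac{\theta^2}{4m^2}\sum_x\mathbf E_z\Big(\sum_yz(y)g(x,y)\Big)^2=\frac{\theta^2}{4m}\|g\|^2.$$
Lemma 3.2 gives $\frac38\theta n\le\frac14\theta n+\frac92\,2^a\sigma$. Hence $\sigma\ge2^{-a}\theta n/36$.

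If $n>m/4$, use $n'=\lfloor m/4\rfloor\ge m/8$ in place of $n$. The minimum for $n'$ is at least $\frac12\sqrt{m/K}$. ∎

Noisy counts of single tuples achieve error $\sqrt{8m/K}$. Therefore, for fixed $a$ and $n,s\to\infty$, boxes admit error $O(\sqrt n)$ exactly when $K=\Omega(m/n)$. At the accuracy sought in [15], restricting users to conjunctive queries does not move the boundary at all.

Up to logarithmic factors, the middle term $\sqrt{ns}$ is the rate for simultaneous release of $2^{as}$ queries. See [9] for approximate privacy and [6] for pure privacy.

### 5.2 Estimators Versus Synthetic Tables

A *table algorithm* publishes weights $V\in\mathbb R^D$, possibly negative, and uses $EST(Q,V)=\sum_{t\in Q}V(t)$. This covers synthetic data and the estimator of [15].

Let $D=[k^w]\times[k]^w$. Let $\mathcal Q$ consist of the sets whose slice at each $x\in[k^w]$ is a box in $[k]^w$. Equivalently, a query is a conjunction of $w$ predicates, the $j$-th of which reads $(x,y_j)$.

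**Theorem 5.2.** *Fix $0<\alpha\le1/2$ and $K=2$. For this class:*

1. *Worst-case error $\alpha n$ is achievable whenever $n\ge C_{w,\alpha}\,k^{w/2+O_\alpha(\sqrt w)}$.*
2. *A table algorithm with worst-case error at most $n/2$ requires $n\ge k^w/(16\cdot4^w)$.*

Taking $w$ large and then $k\to\infty$ makes the gap arbitrarily close to quadratic.

**Proof:** (1) We use polynomial approximation as in [16]. The AND of $w$ bits is approximated within $\alpha/2$ on $\{0,1\}^w$ by a multilinear polynomial of degree $r=O_\alpha(\sqrt w)$ [3, 13].

For every $T\subseteq[w]$ with $|T|\le r$, publish the counts of all values $(x,y_T)$, using geometric noise with parameter $2^{1/2^w}$ in place of $K$. One tuple affects at most $2^w$ counts, so this is $2$-private.

Substitute a query's predicates into the polynomial, and evaluate each monomial from the corresponding counts. The bias is at most $\alpha n/2$, and the variance is $O_{w,\alpha}(k^{w+r})$.

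(2) We may assume $n\le k^w$. Let $I=\{(x,y^x):x\le n\}$, with independent uniform $y^x\in[k]^w$. The set $I$ is itself a query. Hence $\sum_{x\le n}\mathbf EV(x,y^x)\ge n/2$, and so
$$\sum_{x\le n}\mathbf EV(x,y^x)^2\ge n/4.$$

Replacing $y^x$ in the input by an independent copy changes the probability of each view by a factor of at most $4$. Therefore $\mathbf EV(x,y^x)^2\le4k^{-w}\sum_y\mathbf EV(x,y)^2$. Summing over $x$ gives
$$\sum_t\mathbf EV(t)^2\ge nk^w/16.$$

Now take $q(x,y)=\prod_ju_j(x,y_j)$, where the $u_j$ are independent uniformly random sign functions. Distinct values of $q$ are orthogonal, and $q$ is a signed sum of $2^w$ queries. Thus
$$\sum_t\mathbf E\big(V(t)-\mathbf 1_I(t)\big)^2=\mathbf E\Big(\sum_tq(t)V(t)-q(I)\Big)^2\le4^wn^2/4.$$
Combining the two bounds gives $nk^w/16\le2n+4^wn^2/2\le4^wn^2$. ∎

## 6 Conclusions

For classes closed under XOR and complement, we located the boundary between privacy and utility on worst-case data, at small constant relative error and within logarithmic factors. For an arbitrary class, publishing its short XORs forces a split into a part to generalize and a part to learn.

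Three gaps remain. Theorem 3.1 assumes accuracy for $\mathcal Q^{\oplus L}$, so it does not characterize a class that lacks this closure. Its general converse requires bounded sources. And Theorem 4.3 does not determine the optimal dependence on the accuracy $\alpha$.

## A Proof of Lemma 3.2

Draw further tuples $t_j'\sim\mu$ and fair signs $\xi_j'$, independently of everything else. Define
$$I_i=\{t_j:j\le i,\ \xi_j=1\}\cup\{t_j':j>i,\ \xi_j'=1\}.$$
Let $C_i$ be the same set with position $i$ omitted. Given $q$, each $I_i$ and each $C_i$ is a $(\mu,1)$-source.

For an instance $C$, let $\Delta(C)=\mathbf E_V[EST(q,V)]-q(C)$, where $V$ is the view on input $C$. Then $\mathbf E\Delta(I_n)-\mathbf E\Delta(I_0)\ge-2\sigma$.

Condition on everything before step $i$ and on the primed variables after position $i$. Position $i$ contributes the tuple $t$ to $I_i$ with probability $\mu(t)(1+f_i(t))/2$. It contributes $t$ to $I_{i-1}$ with probability $\mu(t)/2$. Otherwise it contributes nothing. Hence
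$$\mathbf E[\Delta(I_i)-\Delta(I_{i-1})]=\frac12\,\mathbf E\sum_t\mu(t)f_i(t)\big[\Delta(C_i\cup\{t\})-\Delta(C_i)\big].\tag{7}$$

Let $V_i$ be a view drawn on input $C_i$, and put
$$g_i(t)=\frac{\Pr[V_i\mid C_i\cup\{t\}]}{\Pr[V_i\mid C_i]}-1,\qquad E_i=EST(q,V_i)-q(C_i).$$
The likelihood ratio lies in $[0,K]$ and has mean one. Given $C_i$, therefore, $g_i(t)$ has mean zero and second moment at most $K$. Also,
$$\Delta(C_i\cup\{t\})-\Delta(C_i)=\mathbf E_{V_i}[E_i\,g_i(t)]-q(t)\mathbf 1[t\notin C_i].$$
Summing (7) over $i$ gives
$$\sum_i\mathbf E\langle f_i,q\mathbf 1_{D\setminus C_i}\rangle\le4\sigma+\sum_i\mathbf E\big[E_i\langle f_i,g_i\rangle\big].$$

Given $\mathcal F_i$, the pair $(C_i,V_i)$ is independent of $f_i$. Thus
$$\mathbf E\langle f_i,g_i\rangle^2\le\mathbf E\big[\Lambda_i\|g_i\|^2\big]\le\Lambda K.$$
Since $\mathbf EE_i^2\le\sigma^2$, Cauchy–Schwarz bounds each term of the last sum by $\sigma\sqrt{\Lambda K}$. Finally, $\langle f_i,q\mathbf 1_{C_i}\rangle\le\theta n\max_t\mu(t)$. Adding these bounds proves the lemma. ∎
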